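# TWO-SIDED ERROR CONTROL VIA CIRCULAR MAXIMUM-CONTRAST SUBAGGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-contrast subagging intersects the sets selected on $M$ disjoint subsamples of size $N$. If one subsample errs with probability $\theta$, false positives drop to order $\theta^M$, while false negatives stay at order $\theta$. We ask how much extra data it takes to improve the second order without giving up the first. The answer is one observation for each power of $\theta$, up to $\theta^M$. In particular, for every base selector, $n=MN+M-1$ observations bring both errors down to $\binom{n}{M-1}\theta^M$. A vote among disjoint subsamples needs $(2M-1)N$ observations to reach this order. We prove that the sample size and the constant are both best possible. A bisection algorithm attains the bound with a number of fits within $3M$ of the minimum. A version with grouped observations has a constant free of $N$ and, as $\theta\to0$, is minimax up to a factor $e+o(1)$ per subsample. The proof also gives the exact Ramsey multiplicity of hypergraph matchings.

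## 1. Introduction

Suppose that we have independent observations from the linear model

$$Y_i=X_i^T\beta^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

and wish to recover $S=\operatorname{supp}(\beta^*)\subseteq\{1,\dots,p\}$, but can fit only $N\ll n$ rows at a time. For this setting Bradic [5] computes, on a subsample $I$ of size $N$, the weighted sub-Lasso and its selected set

$$\hat\beta(I,w)\in\arg\min_\beta\Big\{\frac1n\sum_{i\in I}w_i(Y_i-X_i^T\beta)^2+\lambda_N\|\beta\|_1\Big\},\qquad \hat S(I)=\bigcup_w\operatorname{supp}\hat\beta(I,w).\tag{2}$$

The union runs over a few draws of random weights. The data are split into $M$ disjoint subsamples, and the maximum-contrast set is $\bigcap_{m\le M}\hat S(I_m)$. A variable is kept if it lies in this set for most splits.

The method is meant to control both kinds of error, but an intersection treats them unequally. A false positive requires $M$ mistakes, and a false negative requires one. This suggests the question studied here: *how many observations must be added to protect the intersection against false negatives, while keeping its false positive order?*

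Earlier guarantees for arbitrary selectors trade one error against the other. Intersections of Lasso supports appear in [3]. Stability selection [12, 15] votes over half-samples. Beinrucker, Dogan and Blanchard [4] extend it to $M$ subsamples per split. At voting threshold $\tau$ their two bounds have orders $\theta^{\lceil\tau M\rceil}$ and $\theta^{M-\lfloor\tau M\rfloor}$, so the exponents add up to at most $M+1$. Voting also underlies the median trick [10] and the ensembles of [14]. For estimating a mean, Minsker [13] improves on disjoint subsamples by assembling overlapping ones from small groups of rows, and we borrow this grouping.

Our combinatorial starting point is the two-colour case of the Alon–Frankl–Lovász theorem [1, 2], proved for graphs in [6]. It says that every two-colouring of the $K$-subsets of a set of size $KM+M-1$ has $M$ disjoint subsets of one colour; see [8] for recent extensions. The usual induction removes two differently coloured sets that differ in one element. Existence alone gives a poor error bound, because the number of possible witnesses is enormous. We run the induction on a circle, in the spirit of Katona [11], and count witnesses by a bracket-matching argument related to the cycle lemma [7]. We are not aware of an earlier exact count.

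The paper makes three contributions. First, for positive integers $a,b$, we show that error orders $\theta^a$ and $\theta^b$ can be guaranteed together if and only if

$$n\ \ge\ N\max(a,b)+\min(a,b)-1.\tag{3}$$

Thus the exponents can add up to $2M$ with essentially the same data. Second, we prove finite sample bounds whose constant, for $a=b$, is exactly optimal. Third, we attain them with a nearly minimal number of fits.

Throughout, $\triangle$ denotes symmetric difference and $\log$ the natural logarithm. Subsamples always have $N$ rows.

Section 2 describes the limits of intersections and votes. Section 3 defines the new rule, and Section 4 gives its error bounds, with Theorem 2 as the main result. Section 5 treats optimality and Section 6 computation. Proofs are in the Appendix.

## 2. Inefficiency of Intersection and Voting

We use only the following property of (2), so the base selector $\hat S(\cdot)$ and the model may be arbitrary.

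**Condition 1.** The rows are independent. The set $\hat S(I)$ is a function of the rows in $I$ and of auxiliary randomness, such as weights, drawn once and independently for each $I$.

Outputs on disjoint subsamples are then independent. Fixed designs are allowed. Put

$$\theta_j=\max_{|I|=N}P\big(j\in\hat S(I)\triangle S\big).$$

A *rule* produces a selected set from all $n$ rows. In our lower bounds, unless stated otherwise, it may be randomized, depend on $\theta$, and read the raw data.

**Definition 1.** Let $\mathrm{FP}(\theta)$ and $\mathrm{FN}(\theta)$ be the worst-case probabilities that a rule selects a given $j\notin S$, respectively misses a given $j\in S$. The worst case is over all selectors, laws and targets $S$ that satisfy Condition 1 and $\theta_j\le\theta$. For positive integers $a,b$, the rule has *orders* $(a,b)$ if $\mathrm{FP}(\theta)=O(\theta^a)$ and $\mathrm{FN}(\theta)=O(\theta^b)$ as $\theta\to0$, with $n$ and $N$ fixed.

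**Theorem 1.** *Suppose that a rule has orders $(a,b)$ and chooses its subsamples independently of the data.*

*(i) If it keeps $j$ only when at least half of its splits select $j$ on all $M$ subsamples, and $MN>n/2$, then $b=1$.*

*(ii) If it uses only the outputs on $m$ disjoint subsamples, then $a+b\le m+1$.*

*(iii) If it thresholds the selection frequency over any collection of subsamples, then $\min(a,b)\le\lceil (n/N)\log 2\rceil$.*

Part (i) covers the aggregation step of [5]. To reach orders $(M,M)$, disjoint subsamples need $n\ge(2M-1)N$. Frequency voting needs $n>1.44(M-1)N$, even if it uses every subsample.

## 3. Circular Maximum-Contrast Subagging

Fix a divisor $K$ of $N$ and an integer $0\le r\le M-1$. Group the rows into

$$q=KM+r$$

*cells* of $N/K$ rows each, so that $n=MN+rN/K$. Any $K$ cells form a subsample. The choice $K=N$ is always available, and then each cell is one row.

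Place cells $1,\dots,q$ clockwise on a circle. When cells are removed, the survivors keep their cyclic order. A *window* is a run of $K$ consecutive survivors, and an *arc* is a run of $K+1$. An arc $A$ contains two windows: its first $K$ cells $A^-$ and its last $K$ cells $A^+$.

A *peeling* of length $i$ is a sequence $A_1,\dots,A_i$, each an arc of the circle left after removing its predecessors. A peeling of length $r$ leaves $K(M-r)$ cells. Cut these into windows $C_1,\dots,C_{M-r}$, starting from the survivor with the smallest label. Letting the peeling vary, define two families of unordered collections:

$$\mathcal F^+=\big\{\{A_1^+,\dots,A_r^+,C_1,\dots,C_{M-r}\}\big\},\qquad
\mathcal F^-=\big\{\{A_1^-,\dots,A_r^-,C_l\}:\ l\le M-r\big\}.$$

Members of $\mathcal F^+$ consist of $M$ disjoint subsamples, and members of $\mathcal F^-$ of $r+1$. Neither family depends on the data. The *circular maximum-contrast set* is

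$$\hat S^\circ=\bigcup_{\pi\in\mathcal F^+}\ \bigcap_{I\in\pi}\hat S(I).\tag{4}$$

To see the idea, suppose that $A^-$ omits $j$ and $A^+$ selects it. Whatever the truth, the arc contains a mistake. A vote obtains the same information from two disjoint subsamples that disagree, at a cost of $2K$ cells. The arc costs only $K+1$.

**Example 1 (Intersection).** For $r=0$, (4) is the maximum-contrast set of one split.

**Example 2 (Majority).** For $K=1$ and $r=M-1$, (4) is the majority vote of $2M-1$ disjoint subsamples.

**Example 3 (Complementary pairs).** For $M=2$ and $r=1$, delete a cell and cut the remaining path into two halves. A variable is kept if, for some deleted cell, both halves select it.

## 4. Theoretical Properties

**Theorem 2.** *Under Condition 1,*

$$P(j\in\hat S^\circ)\le\binom qr\theta_j^{M}\quad(j\notin S),\qquad
P(j\notin\hat S^\circ)\le(M-r)\binom qr\theta_j^{\,r+1}\quad(j\in S).$$

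Each spare cell therefore raises the false negative order by one and leaves the false positive order unchanged. For the rest of this section take $r=M-1$, and write

$$\Lambda=\binom{KM+M-1}{M-1}\le e^M(K+1)^{M-1}.$$

Both bounds then equal $\Lambda\theta_j^M$, so

$$P(\hat S^\circ\ne S)\le E|\hat S^\circ\triangle S|\le\Lambda\sum_{j=1}^p\theta_j^M.$$

Suppose, for instance, that $\max_j\theta_j\le p^{-c}$. Fix $M>1/c$ and let $K\to\infty$ with $K=p^{o(1)}$. Then $n=(1+o(1))MN$ rows give exact recovery with probability tending to one.

The gain requires a small base error. With $n=5N$, the majority of five subsamples errs with probability about $10\theta^3$. The choice $M=4$, $K=3$ uses the same rows and gives $455\theta^4$. This is smaller for $\theta\le0.02$, and about 22 times smaller at $\theta=10^{-3}$.

The construction also applies to real-valued statistics, such as sub-Lasso coefficients. It gives an aggregate whose upper tail behaves like that of a minimum of $M$ copies, and whose lower tail behaves like that of a maximum.

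**Corollary 1.** *Let the rows be i.i.d., let $T=T(I)$ be a real statistic, and put $T^\circ=\max_{\pi\in\mathcal F^+}\min_{I\in\pi}T(I)$. For every $t$,*

$$P(T^\circ>t)\le\Lambda\,P(T>t)^M,\qquad P(T^\circ\le t)\le\Lambda\,P(T\le t)^M.$$

*In particular, there is a rule that returns $S$ with failure probability at most $\Lambda\,P(\hat S(I)\neq S)^M$, whatever the value of $p$.*

We next consider all splits together. A *matching* is a collection of $M$ disjoint $K$-sets.

**Theorem 3.** *In every two-colouring of the $K$-subsets of a set of size $KM+M-1$, at least a fraction $1/\Lambda$ of all matchings are monochromatic. Equivalently, there are at least*

$$\frac{(KM)!}{(K!)^M\,M!}$$

*monochromatic matchings. Equality is attained for all $K$ and $M$.*

In the terminology of [9], this is the Ramsey multiplicity of a $K$-uniform matching.

**Remark 1.** The statistic estimated in [5] is the share $p_j^+$ of splits that select $j$ unanimously. With $M-1$ spare cells, Theorem 3 shows where to threshold it: keep $j$ when $p_j^+\ge1/(2\Lambda)$. If this decision is wrong, then a share at least $1/(2\Lambda)$ of the splits is unanimously wrong. That share has mean at most $\theta_j^M$. By Markov's inequality, both errors are at most $2\Lambda\theta_j^M$.

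## 5. Optimality

Let $R(n,N,\theta)$ be the infimum of $\max\{\mathrm{FP}(\theta),\mathrm{FN}(\theta)\}$ over all rules.

**Theorem 4.** *Fix $n\ge N$ and let $\theta\to0$.*

*(i) For $0\le k\le n$, every rule with $\mathrm{FN}(\theta)=o(\theta^k)$ satisfies*
$$\mathrm{FP}(\theta)\ge(1-o(1))\binom nk\theta^{(n-k)/N}.$$

*(ii) A rule with orders $(a,b)$ exists if and only if (3) holds.*

*(iii) If $n=MN+M-1$, then $R(n,N,\theta)=(1+o(1))\binom n{M-1}\theta^M$.*

By (i) with $k=r$, the false positive constant of Theorem 2 is exact for every $r$ when $K=N$.

In large-scale problems $N$ is usually much larger than $\log(1/\theta)$. It is then better to spend more spare rows in return for a smaller constant. The next result is uniform over this regime.

**Theorem 5.** *Let $L=\log(1/\theta)$ and $K=\lceil L\rceil$. Let $N$ be a multiple of $K$, let $M\ge2$, and put $n=MN+(M-1)N/K$. As $\theta\to0$, uniformly in $M$ and $N$,*

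$$\big(e^{-1}-o(1)\big)^{M-1}\Lambda\theta^M\ \le\ R(n,N,\theta)\ \le\ \Lambda\theta^M.$$

Letting $M\to\infty$, the best guaranteed error factor per $N$ observations, $R^{N/n}$, lies between $(e-o(1))\,\theta L$ and $(e^2+o(1))\,\theta L$. For the majority of disjoint subsamples it is $2\sqrt{\theta(1-\theta)}$.

**Remark 2.** These are worst-case statements about what follows from the base error alone. For a particular selector and design, other rules may do better.

## 6. Implementation

The family $\mathcal F^+$ need not be enumerated. We treat the case $r=M-1$.

### 6.1. Bisection

Fix $j$ and give each subsample the colour $\chi(I)=1\{j\in\hat S(I)\}$. Call an arc *rising* if $\chi(A^-)=0$ and $\chi(A^+)=1$. The algorithm maintains a clockwise listing of the survivors as

$$B_1,\ x_1,\ B_2,\ x_2,\ \dots,\ x_{m-1},\ B_m,$$

where the $B_l$ are windows of known colour and the $x_l$ are single cells. It starts with $m=M$ and repeats three steps.

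1. If all the $B_l$ have the same colour, stop, and select $j$ if that colour is 1.
2. Otherwise choose $l$ with $\chi(B_l)=0$ and $\chi(B_{l+1})=1$, where $B_{m+1}=B_1$. Bisect over the clockwise shifts from $B_l$ to $B_{l+1}$ to find a rising arc, and remove it.
3. If $l<m$, replace $B_l,x_l,B_{l+1}$ by the window $B'$ formed by their $K$ survivors. If $l=m$, form $B'$ from the $K$ survivors of $B_m,B_1,x_1$, and use the listing $B_2,x_2,\dots,B_{m-1},x_{m-1},B'$, which is just $B'$ when $m=2$. Fit $B'$ and decrease $m$ by one.

### 6.2. Number of fits

A *fit* is one evaluation of $\hat S(\cdot)$. Put $h=1+\lceil\log_2(K+1)\rceil$.

**Theorem 6.** *Under Condition 1, the algorithm errs on variable $j$ with probability at most $\Lambda\theta_j^M$ and uses at most $M+(M-1)h$ fits. Run on all $p$ variables, it uses on average at most $M+4hq\sum_j\theta_j$ fits.*

For i.i.d. rows, $\sum_j\theta_j=E|\hat S(I)\triangle S|$. The total cost is thus governed by the number of mistakes of one fit, and not by $p$.

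**Theorem 7.** *Let $M\ge2$ and $n=MN+M-1$. Suppose that a rule decides on $j$ from fewer than $\log_2\binom n{M-1}$ adaptively chosen values $\chi(I)$, and sees nothing else of the data. Then for some $c=c(M,N)>0$ and all small $\theta$,*

$$\mathrm{FP}(\theta)+\mathrm{FN}(\theta)\ge c\,\theta^{M-1/N}.$$

Such a rule cannot have orders $(M,M)$. Since $\binom n{M-1}\ge(N+1)^{M-1}$, the algorithm with $K=N$ is within $3M$ fits of the minimum.

## 7. Discussion

The false negative order of an intersection can be raised to match its false positive order with $M-1$ extra observations, and not with fewer. What makes this possible is comparing subsamples that differ in a single cell, which selection frequencies do not record.

One gap remains. When $N\gg\log(1/\theta)$, Theorem 5 determines the minimax error only up to a factor $e$ per subsample. We expect the lower bound to give the right factor, but have not proved this.

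## Appendix: Detailed Proofs

### A. Preliminary Lemmas

**Lemma 1.** *The unordered set of arcs of a peeling is determined by the set of their last cells. Hence there are at most $\binom qi$ such sets of $i$ arcs, and*

$$|\mathcal F^+|\le\binom qr,\qquad|\mathcal F^-|\le(M-r)\binom qr.$$

*Proof.* We use induction on the length, for circles of any size. Length zero is trivial. Take two peelings $(A_l)$ and $(A'_l)$ with the same set $D$ of last cells. The arcs of a peeling are disjoint, so a cell of $D$ can occur in an arc only as its last cell.

Let $x$ be the last cell of $A_1$. Let $A'_l$ be the first arc of the second peeling that meets $A_1$; one exists because $x\in D$. When $A'_l$ is removed, all of $A_1$ is still present. Moving clockwise from a common cell, the first cell of $D$ that we reach is therefore $x$. So $A'_l$ ends at $x$, and $A'_l=A_1$.

Delete this arc from the circle and from both peelings. The arcs $A'_1,\dots,A'_{l-1}$ avoid it and so remain runs of consecutive survivors. We obtain two shorter peelings with the same last cells, and induction applies. Finally, the set of arcs determines the windows $C_l$, which gives the two bounds. ∎

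**Lemma 2.** *For every colouring $\chi$ of the $K$-sets of cells by 0 and 1, either some member of $\mathcal F^+$ is entirely of colour 1, or some member of $\mathcal F^-$ is entirely of colour 0.*

*Proof.* Remove rising arcs one at a time, until $r$ have been removed or none is available. Call them $A_1,\dots,A_i$. Each $A_l^+$ has colour 1, and each $A_l^-$ has colour 0.

Suppose $i=r$. If every $C_l$ has colour 1, the first alternative holds. If some $C_l$ has colour 0, the second holds.

Suppose $i<r$. A clockwise shift never increases the colour of a window on the remaining circle. Going once around shows that all these windows have one colour. There are $K(M-r)+(K+1)(r-i)$ survivors. Starting from the smallest label, cut them into $M-r$ windows followed by $r-i$ arcs. These arcs complete the peeling, and the $M-r$ windows are exactly its $C_l$. All the new sets $A_l^{\pm}$ and $C_l$ have the common colour. Colour 1 gives the first alternative, and colour 0 gives the second. ∎

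All lower bounds use the following *marked problem*, with a single variable $j$. Each row is one bit, marked or unmarked, and the selector picks $j$ exactly when its subsample has no marked row.

- Under $P_1$ we have $j\in S$, and each row is marked with probability $u=\theta/N$.
- Under $P_0$ we have $j\notin S$, and each row is unmarked with probability $v=\theta^{1/N}$.

In both cases $\theta_j\le\theta$. The probabilities of exactly $k$ marks are

$$P_{0,k}=\binom nk(1-v)^kv^{n-k},\qquad P_{1,k}=\binom nku^k(1-u)^{n-k}.$$

**Lemma 3.** *For every rule, every $\theta\in(0,1)$ and every $0\le k\le n$, there is $\phi\in[0,1]$ with $\mathrm{FP}(\theta)\ge\phi P_{0,k}$ and $\mathrm{FN}(\theta)\ge(1-\phi)P_{1,k}$.*

*Proof.* Given $k$ marks, their positions are uniform under both laws. Take $\phi$ to be the common conditional probability of selecting $j$. ∎

### B. Proof of Theorem 1

(i) Condition on the splits. Each covers more than half of the rows, so some row is covered by more than half of the splits. Under $P_1$ it is the only marked row with probability $u(1-u)^{n-1}\asymp\theta$, and then $j$ is missed.

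(ii) Let $k=\min(a-1,m)$. Under either law the $m$ outputs are i.i.d. Given that exactly $k$ of them select $j$, the rule therefore selects $j$ with the same probability $\phi$ under both. This event has probability of order $\theta^k$ under $P_0$ and $\theta^{m-k}$ under $P_1$. Since $k<a$, we must have $\phi\to0$, and hence $b\le m-k$. As $b\ge1$, this forces $k=a-1$ and $a+b\le m+1$.

(iii) Let $k=\lceil(n/N)\log2\rceil$. A uniform set of $k$ rows avoids a given subsample with probability at most $(1-N/n)^k<1/2$. So, given the collection, some set of $k$ rows meets more than half of its subsamples. Under $P_1$ this is exactly the marked set with probability $u^k(1-u)^{n-k}\asymp\theta^k$.

If the threshold is at least $1/2$, this event produces a false negative. If it is below $1/2$, keep the same law, complement the selector and declare $j\notin S$. The same event then produces a false positive. ∎

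### C. Proofs of Section 4

**Proof of Theorem 2.** Let $j\notin S$. If $j\in\hat S^\circ$, then all $M$ subsamples of some member of $\mathcal F^+$ are wrong about $j$. For a fixed member this has probability at most $\theta_j^M$, by independence.

Let $j\in S$. If $j\notin\hat S^\circ$, apply Lemma 2 to $\chi(I)=1\{j\in\hat S(I)\}$. It shows that all $r+1$ subsamples of some member of $\mathcal F^-$ are wrong. For a fixed member this has probability at most $\theta_j^{r+1}$. Lemma 1 and a union bound finish both cases. ∎

**Proof of Corollary 1.** Repeat the preceding proof with $\chi(I)=1\{T(I)>t\}$. For the last claim, number the subsets of $\{1,\dots,p\}$ by integers. Let $T(I)$ be the number of $\hat S(I)$, and let $t$ be the number of $S$. The two bounds, at $t$ and $t-1$, give

$$P(T^\circ\ne t)\le\Lambda\big\{P(T>t)^M+P(T<t)^M\big\}\le\Lambda P(T\ne t)^M.\qquad∎$$

**Proof of Theorem 3.** Let $p^+$ and $p^-$ be the fractions of matchings that are entirely of colour 1 and entirely of colour 0. Place the elements on the circle in uniformly random order, and take $r=M-1$. Every fixed member of $\mathcal F^+$ or $\mathcal F^-$ becomes a uniformly random matching. By Lemmas 1 and 2,

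$$1\le|\mathcal F^+|\,p^++|\mathcal F^-|\,p^-\le\Lambda(p^++p^-).$$

Choosing the $M-1$ uncovered elements first shows that there are $\Lambda\,(KM)!/((K!)^MM!)$ matchings in all. This gives the count.

For equality, fix a set $D$ of $M-1$ elements and give colour 1 exactly to the sets that avoid it. No $M$ disjoint sets can all meet $D$, so $p^-=0$. A matching has colour 1 exactly when its uncovered set is $D$, so $p^+=1/\Lambda$. ∎

### D. Proofs of Section 5

**Proof of Theorem 4.** (i) We have $P_{1,k}\asymp\theta^k$, so Lemma 3 forces $\phi\to1$. Also $P_{0,k}=(1-o(1))\binom nk\theta^{(n-k)/N}$.

(ii) Complementing the selector, the target and the output exchanges the two errors, so assume $a\ge b$. For sufficiency, use Theorem 2 with $K=N$, $M=a$ and $r=b-1$, discarding surplus rows. For necessity, apply (i) with $k=\min(b-1,n)$ to get $n-k\ge Na$. This excludes $k=n$, and so $n\ge Na+b-1$.

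(iii) Theorem 2 gives the upper bound. Any rule that does at least as well has $\mathrm{FN}(\theta)=o(\theta^{M-1})$. Now apply (i) with $k=M-1$. ∎

**Proof of Theorem 5.** The upper bound is Theorem 2. For the lower bound, put $d=N/K$ and $x=L/K$, so that $x\to1$. We have $MN\le n=qd\le2MN$. Since $L\le N$,

$$\frac LN\le\frac{1-v}{v}=e^{L/N}-1\le\frac{2L}N.\tag{5}$$

Also $\binom{qd}{M-1}\ge d^{M-1}\Lambda$ and $v^n=\theta^Me^{-(M-1)x}$. Hence

$$P_{0,M-1}\ge\Lambda\theta^M(xe^{-x})^{M-1}.\tag{6}$$

Let $\eta=2(\log L)/L$, which lies in $(0,1/2)$ for small $\theta$, and let $k=\lfloor(1-\eta)M\rfloor$. Then $0\le M-1-k\le\eta M$. For $k\le i<M-1$ we have $i+1\ge M/2$, so (5) gives

$$\frac{P_{0,i+1}}{P_{0,i}}=\frac{n-i}{i+1}\cdot\frac{1-v}v\le8L.$$

Therefore

$$P_{0,k}\ge(8L)^{-\eta M}P_{0,M-1}.\tag{7}$$

Next, use (5) together with $(1-u)^N\ge1-\theta$, $v^n\le\theta^M$ and $\theta^{-\eta}=L^2$:

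$$\frac{P_{1,k}}{P_{0,k}}\ge\Big(\frac{\theta}{2L}\Big)^k(1-\theta)^{2M}\theta^{-M}\ge\Big(\frac{L(1-\theta)^2}{2}\Big)^M.$$

The right side tends to infinity uniformly. By Lemma 3,

$$R(n,N,\theta)\ge\frac{P_{0,k}P_{1,k}}{P_{0,k}+P_{1,k}}=(1-o(1))P_{0,k}.$$

Combine this with (6) and (7), noting that $\eta\log(8L)\to0$ and $M\le2(M-1)$. ∎

### E. Proofs of Section 6

**Proof of Theorem 6.** The removed arcs form a peeling of rising arcs. Suppose that the algorithm stops with $m$ windows.

- If their colour is 1, extend the peeling by the arcs $(x_l,B_{l+1})$ for $l<m$, leaving $B_1$. This gives a member of $\mathcal F^+$ of colour 1.
- If their colour is 0, extend it by the arcs $(B_l,x_l)$ for $l<m$, leaving $B_m$. This gives a member of $\mathcal F^-$ of colour 0.

The union bounds in the proof of Theorem 2 now give the error bound.

In Step 2 the two windows are at most $K+1$ shifts apart, so one round costs at most $h$ fits. The number $J_j$ of rounds is at most $M-1$.

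The first $M$ fits are shared by all variables. If $J_j\ge i$, some peeling of length $i$ consists of rising arcs. For a fixed peeling, this requires all the $A_l^+$ to be wrong if $j\notin S$, and all the $A_l^-$ to be wrong if $j\in S$. With $y=q\theta_j$, Lemma 1 gives

$$EJ_j\le\sum_{i\ge1}\min\{1,\ y^i/i!\}.$$

If $y\le1$, the sum is at most $e^y-1\le2y$. If $y>1$, the terms with $i\le3y$ contribute at most $3y$. The next term is at most $1/e$, because $i!\ge e(i/e)^i$, and later terms fall by a factor of at least 3. In both cases $EJ_j\le4y$. Summing over $j$ completes the proof. ∎

**Proof of Theorem 7.** Use the marked problem and condition on the rule's own randomness. Its decision tree has fewer than $\binom n{M-1}$ leaves. So two distinct marked sets $D,D'$ of size $M-1$ reach the same leaf. Add one row of $D'\setminus D$ to $D$, obtaining a set $D''$ of size $M$.

Along the path to this leaf, a subsample that meets $D$ also meets $D''$. A subsample that avoids $D$ also avoids $D'$, and hence avoids $D''$. Thus $D$ and $D''$ lead to the same decision.

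If that decision omits $j$, the error under $P_1$ is at least

$$u^{M-1}(1-u)^{n-M+1}\asymp\theta^{M-1}.$$

If it selects $j$, the error under $P_0$ is at least

$$(1-v)^Mv^{n-M}\asymp\theta^{M-1/N}.$$

Either way, the two errors sum to at least $c\,\theta^{M-1/N}$. Averaging over the rule's randomness gives the claim. ∎
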